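\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A $(4/9-\varepsilon)$-Approximation for\\ Non-monotone Sequential Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of listing $k$ out of $n$ items so as to maximize $\sum_j\lambda_jf_j(\pi_{[j]})$, where $\pi_{[j]}$ is the set of the first $j$ listed items and each $f_j$ is non-negative and submodular, but need not be monotone. Tang and Yuan obtained the ratio $0.134$ when the list may be shorter than $k$, and $0.134(1-k/n)$ when its length must be exactly $k$. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm with ratio $4/9-\varepsilon$ under either constraint, for all $k\le n$. We also prove that any constant ratio above $7/15$ requires exponentially many value queries. The best achievable ratio thus lies between $0.444$ and $0.467$. Our main tool is a rounding procedure that turns a fractional ranking into one permutation that is good for all the prefix functions together.
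\end{abstract}

\section{Introduction}
Submodular functions are a standard model for the value of a collection of items. When the items are shown as a list, different users read prefixes of different lengths, so the order matters as well. \citet{ANSS} modeled this by \emph{sequential submodular maximization}: given a ground set $V$ of $n$ items, submodular functions $f_1,\dots,f_k:2^V\to\mathbb{R}_{\ge0}$ and weights $\lambda_j\ge 0$, find a sequence $\pi$ that maximizes
\[
F(\pi)=\sum_{j=1}^k\lambda_jf_j(\pi_{[j]}).
\]
In a recommendation system, $\lambda_j$ is the share of users who read $j$ entries, and $f_j$ is their utility.

Utilities that penalize redundancy are not monotone. This led \citet{TY} to the non-monotone version of the problem, which they call NSM. Their main theorem is a $0.134$-approximation for sequences of at most $k$ items (flexible length). For exactly $k$ items (fixed length) they obtain $0.134(1-k/n)$, and $0.134/4$ if all the $f_j$ are equal. We know of no later improvement of these ratios.

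Our contributions are the following.

1. For flexible length, we raise the ratio from $0.134$ to $4/9-\varepsilon$ (Theorem~\ref{thm:flex}).

2. For fixed length, we obtain $4/9-\varepsilon$ for every $k\le n$ (Theorem~\ref{thm:fixed}). To our knowledge, a ratio independent of $k/n$ was previously known only for identical functions.

3. Under either constraint, no algorithm with subexponentially many queries achieves $7/15+\varepsilon$ (Theorem~\ref{thm:hard}). This is below the bound $0.491$ noted by Tang and Yuan, and below the bound $0.47044$ that NSM now inherits from set selection.

4. The degree of the running time in items 1 and 2 grows with $1/\varepsilon$. A simpler variant has ratio $(4/9-\varepsilon)(1-k/n)$ and runs in time polynomial in $n$ and $1/\varepsilon$ (Theorem~\ref{thm:fast}).

\paragraph{Additional related work.} If only $\lambda_k$ is positive, NSM is non-monotone submodular maximization under a cardinality constraint. For sets of at most $k$ items, the ratio $0.401$ of \citet{BF} was recently raised to $4/9$ by \citet{AL} and to $2\sqrt3-3\approx0.464$ by \citet{AD}. The hardness bound was lowered to $8/17$ by \citet{FK} and to about $0.47044$ by \citet{AL}. \citet{CGLSZ} then characterized the optimal ratio $\chi$ for matroids and down-closed convex sets; it lies between $2\sqrt3-3$ and $0.47044$.

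These algorithms do not apply directly to sequences. For monotone functions, \citet{ANSS} reach the optimal ratio $1-1/e$ by passing to a matroid on item--position pairs. Without monotonicity their lifted function is not submodular, because the first copy of an item may have negative marginal utility while a second copy has none. Moreover, closing the gaps in a list moves items forward, which may now lower its utility.

Several of our ingredients come from earlier work. The constant $4/9$, and its proof by a comparison inequality over sorted coordinates, are due to \citet{AL}. Lemma~\ref{lem:compare} is a version of their inequality that allows a range of target points, and its proof follows the double greedy analysis of \citet{BFNS15}. Feeding such an inequality to an online linear optimizer is the method of \citet{PA}. Lemma~\ref{lem:dom} is an instance of submodular dominance \citep{QS}, and our pinning probabilities are rescaled as in \citet{Alaei}. The hard instance combines a gadget of \citet{FK} with the method of \citet{Vondrak}. What is new is the choice of targets that can all be met by one sequence, the rounding that produces this sequence, and the linking of gadgets across prefixes.

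\section{Preliminaries and Problem Statement}
\textbf{Notations.} We write $[m]=\{1,\dots,m\}$ and $f(v\mid S)=f(S\cup\{v\})-f(S)$. The indicator vector of $S$ is $\one_S$, and $\one=\one_V$. For $x\in[0,1]^V$, $|x|$ is the sum of the coordinates. Inequalities, minima, maxima and quotients of vectors are coordinatewise. The multilinear extension $\hat f(x)$ is the expected value of $f$ on a set that contains each $v$ independently with probability $x(v)$. It is affine in each coordinate. If $f$ is submodular, then $\nabla\hat f$ is non-increasing in every coordinate, and $f(V\setminus\cdot)$ is submodular too.

A sequence consists of distinct items and has no empty slots. If $j>|\pi|$, then $\pi_{[j]}$ is the set of all items of $\pi$. We assume $k\le n$, access the functions through value oracles, and absorb each $\lambda_j$ into $f_j$. Thus $F(\pi)=\sum_jf_j(\pi_{[j]})$. The optimal value of the problem under discussion is $\OPT$.

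\begin{lemma}[{\citealp[Lemma 2.2]{BFNS14}}]\label{lem:sample}
Let $f$ be non-negative and submodular, and let $S$ be a fixed set. If a random set $T\supseteq S$ contains each item outside $S$ with probability at most $p$, not necessarily independently, then $\E f(T)\ge(1-p)f(S)$.
\end{lemma}

By complementation, the same bound holds for a random $T\subseteq S$ that omits each item of $S$ with probability at most $p$. Deleting items independently from a set drawn according to $x$ gives
\begin{equation}\label{eq:shrink}
\hat f(y)\ge(1-p)\hat f(x)\qquad\text{whenever }(1-p)x\le y\le x .
\end{equation}
Taking $T$ to be a uniformly random subset or superset of $S$ of size $j$ gives, for $1\le j<n$,
\begin{equation}\label{eq:size}
f(S)\le\Big(1+\frac{\big||S|-j\big|}{\min\{j,n-j\}}\Big)\max_{|T|=j}f(T)\le n\max_{|T|=j}f(T).
\end{equation}

\section{NSM with Flexible Length}
The problem in this section is
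\begin{center}\fbox{\textbf{P.1}\quad $\max_\pi F(\pi)$ subject to $|\pi|\le k$.}\end{center}
We begin with the negative result, which is proved in the appendix.

\begin{theorem}\label{thm:hard}
For every $\varepsilon>0$, any randomized $(7/15+\varepsilon)$-approximation algorithm for \textbf{P.1} needs $e^{\Omega_\varepsilon(n)}$ value queries in the worst case, for infinitely many $n$. The same holds if the length must be exactly $k$.
\end{theorem}

For the positive result we work with complete rankings. Given non-negative submodular $f_1,\dots,f_n$, consider
\begin{center}\fbox{\textbf{P.0}\quad $\max_\pi \sum_{j\in[n]}f_j(\pi_{[j]})$ over permutations $\pi$ of $V$.}\end{center}

\begin{lemma}\label{lem:reduce}
An $\alpha$-approximation for \textbf{P.1} can be computed with $k$ calls to an $\alpha$-approximation algorithm for \textbf{P.0}.
\end{lemma}
\begin{proof}
For each $\ell\in[k]$, keep $f_j$ for $j<\ell$, use $f_\ell+\dots+f_k$ at position $\ell$, and use the zero function afterwards. The value of a permutation in this instance of \textbf{P.0} equals the value in \textbf{P.1} of its first $\ell$ items. Solve each instance, truncate, and return the best of these $k$ sequences and the empty one.
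\end{proof}

\subsection{Algorithm design}
Fix $\delta\in(0,1/10]$ with $1/\delta$ an integer. Let $L$ be the least positive integer such that
\begin{equation}\label{eq:L}
10\sum_{m\ge L}e^{-\delta^4m/80}\le\delta .
\end{equation}
Then $L=O(\delta^{-4}\log(1/\delta))$. Our main routine, \textsf{Pin-and-Fill}, takes an instance of \textbf{P.0} with $n>2L$ and serves the positions in $J=\{L,\dots,n-L\}$. The two ends of the list will be handled by enumeration.

A \emph{fractional ranking} is a chain of vectors $0=z_0\le z_1\le\dots\le z_n=\one$ with $|z_j|=j$. These chains form a polytope $\mathcal P$, which contains $(\one_{\pi_{[j]}})_j$ for every permutation $\pi$. The \emph{reversal} of $z$ is the fractional ranking $z'_j=\one-z_{n-j}$.

Rounding is delicate because the objective can depend on exact positions. For example, $f_{j-1}(S)=\one[v\notin S]$ and $f_j(S)=\one[v\in S]$ together reward putting $v$ exactly at position $j$. We therefore pin each item, with probability $4/9$, to an exact position drawn from $z$. The other items fill the gaps. We control their positions only roughly, so we draw them from a second fractional ranking $u$ that varies slowly.

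\textbf{The filler ranking.} Given $z\in\mathcal P$, define for each integer $0\le j<n/5$
\[
a_j=\min\{z_j+c_j\one,\ \tfrac15\one\},
\]
where $c_j\ge0$ is the least number for which $|a_j|\ge j$. For real $s\in[n/5,n]$ put $a_s=(s/n)\one$. Define $a_s$ on the rest of $[0,n]$ by linear interpolation. Let $\xi$ be uniform on $[1+\delta,1+3\delta]$, and set
\begin{equation}\label{eq:u}
u_s=\frac{\E[a_{\xi s}]}{1+2\delta}\qquad(0\le s\le n/5).
\end{equation}
For $n/5\le s\le 4n/5$ put $u_s=(s/n)\one$. For $4n/5\le s\le n$ put $u_s=\one-u'_{n-s}$, where $u'$ is given by \eqref{eq:u} for the reversal $z'$.

\textbf{The targets.} For $1\le j<n$, let $m_j=\min\{j,n-j\}$ and $w_j=\lfloor\delta^2m_j\rfloor$. For $j\le n/2$ define
\[
y_j=\max\big\{u_{j-w_j},\ \min\{z_j,\tfrac15\one\}\big\},\qquad x_j=\tfrac49z_j+\tfrac59y_j .
\]
For $j>n/2$ define $x_j=\one-x'_{n-j}$, where $x'$ denotes the targets of $z'$. The $j$-th prefix of the output will be worth almost $\hat f_j(x_j)$.

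Let $\Delta$ be the maximum of $|f_j(v\mid\emptyset)|$ and $|f_j(v\mid V\setminus\{v\})|$ over $j\in J$ and $v\in V$. By submodularity, all marginal utilities of these functions lie in $[-\Delta,\Delta]$. If $\Delta=0$, they are constant and we return any permutation. Otherwise let $R=(2n^3/\delta)^2$. The routine has three phases.
\begin{enumerate}
\item \textsc{Ascent.} For $r=1,\dots,R$, let $z^r$ maximize
\[
\Big\langle\sum_{i<r}G^i,\ z\Big\rangle-\frac{\Delta\sqrt R}{2}\|z\|_2^2
\]
over $\mathcal P$. Then form $G^r$: its $j$-th block is a fresh sample of the vector $\tilde g_j$ of Lemma~\ref{lem:direction} at $z^r$ if $j\in J$, and is zero otherwise. Finally, choose $z$ uniformly from $z^1,\dots,z^R$ and compute its filler ranking $u$.

\item \textsc{Pinning.} Independently, each position $t\in[n]$ \emph{calls} at most one item. It calls $v$ with probability
\[
\gamma_t(v)=\frac{4\,(z_t(v)-z_{t-1}(v))}{9-4z_{t-1}(v)} .
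\]
This is possible because $\sum_v\gamma_t(v)\le4/5$. Every called item is pinned to the first position that calls it.

\item \textsc{Filling.} Independently, each item $v$ draws $\tau_v\in[n]$ with $\Pr[\tau_v\le s]=u_s(v)$ for $s\in[n]$. Sort the unpinned items by $\tau_v$, breaking ties arbitrarily, and place them in this order in the free positions.
\end{enumerate}
Each $z^r$ solves a convex quadratic program whose data are sums of oracle values, and \eqref{eq:u} is the integral of a piecewise linear function. Hence the routine takes time polynomial in $n$ and $1/\delta$.

\subsection{Performance analysis}
We first record the properties of the filler ranking. We then show that the targets are valuable, and that the last two phases nearly preserve their value.

\begin{lemma}\label{lem:filler}
The chain $(u_0,\dots,u_n)$ is a fractional ranking, and reversing $z$ reverses $u$. For $1\le j\le n/2$ and $w=w_j$:
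\begin{enumerate}
\item[(a)] $u_{j+w}-u_{j-w}\le2\delta\one$ and $u_{j-w}\le\frac12\one$;
\item[(b)] $(1-2\delta)y_j\le u_{j-w}\le y_j$;
\item[(c)] either $\min\{z_j,\frac15\one\}\le y_j\le\frac15\one$, or $y_j=\rho\one$ for some $\rho\in[\frac15,\frac12]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $A_j(c)=|\min\{z_j+c\one,\frac15\one\}|$. For $j<n/5$ we have $A_j(0)\le j<A_j(1/5)$, so $|a_j|=j$ by continuity. If $j+1<n/5$, then $A_j(c_{j+1})\ge A_{j+1}(c_{j+1})-1=j$, so $c_j\le c_{j+1}$ and $a_j\le a_{j+1}$. Also $a_j\le\frac15\one=a_{n/5}$. Thus $a_s$ is non-decreasing on $[0,n]$, and $|a_s|=s$.

Since $\E\xi=1+2\delta$, the right side of \eqref{eq:u} is non-decreasing in $s$ and has coordinate sum $s$. It equals $(s/n)\one$ for $n/5\le s\le3n/5$. So the three pieces of $u$ fit together, and \eqref{eq:u} is valid for all $s\le3n/5$. The claim about reversal holds by construction.

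(a) For $0<s\le t\le 3n/5$, the total variation distance between $\xi s$ and $\xi t$ is
\[
\Pr[\xi t>(1+3\delta)s]\le\frac{(1+3\delta)(t-s)}{2\delta t}\le\frac{t-s}{\delta t}.
\]
The coordinates of $a$ lie in $[0,1]$, so this bounds every coordinate of $u_t-u_s$. Now take $s=j-w$ and $t=j+w$. The second claim follows from $u_{n/2}=\frac12\one$.

(b) We have $\xi(j-w)\ge(1+\delta)(1-\delta^2)j\ge j$. Hence $u_{j-w}\ge a_j/(1+2\delta)\ge(1-2\delta)\min\{z_j,\frac15\one\}$.

(c) The first alternative holds if $j-w\le n/5$. Otherwise the second holds with $\rho=(j-w)/n$.
\end{proof}

The next lemma concerns one function and one vector, so its subscripts refer to items.

\begin{lemma}\label{lem:compare}
Let $f$ be non-negative and submodular on $[n]$, and let $z\in[0,1]^n$. Suppose that $p>0$ and $0\le q_1\le\dots\le q_n$ satisfy $pq_i\ge z_i(1-z_i)$ for all $i$. Put $x_i=(z_i+q_i)/(1+p+q_i)$. Let $S$ contain each $i$ independently with probability $x_i$, and define
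\[
\tilde g_i=\begin{cases}f(i\mid S\cap[i-1])&\text{if }i\notin S,\\ f(i\mid (S\cap[i-1])\cup\{i+1,\dots,n\})&\text{if }i\in S.\end{cases}
\]
Then $f(O)\le(1+p+q_n)\hat f(x)+\langle\E\tilde g,\one_O-z\rangle$ for every set $O$.
\end{lemma}
\begin{proof}
Let $o=\one_O$. Let $X_i$, $H_i$ and $Y_i$ agree with $x$ in the first $i$ coordinates, and with $0$, $o$ and $\one$, respectively, in the others. Put $\alpha_i=\partial_i\hat f(X_{i-1})$ and $\beta_i=\partial_i\hat f(Y_{i-1})$. Then $g_i:=\E\tilde g_i=(1-x_i)\alpha_i+x_i\beta_i$. Submodularity gives $\alpha_i\ge\partial_i\hat f(H_{i-1})\ge\beta_i$. Therefore
\begin{align*}
\hat f(H_{i-1})-\hat f(H_i)&=(o_i-x_i)\,\partial_i\hat f(H_{i-1})\le o_i(1-x_i)\alpha_i-(1-o_i)x_i\beta_i\\
&=g_i(o_i-z_i)+z_i(1-x_i)\alpha_i-(1-z_i)x_i\beta_i .
\end{align*}
Substituting the definition of $x_i$ shows that
\[
px_i-z_i(1-x_i)=q_i(1-x_i)-(1-z_i)x_i=\frac{pq_i-z_i(1-z_i)}{1+p+q_i}\ge0 .
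\]
Add this number times $\alpha_i-\beta_i\ge 0$ to the upper bound. This gives
\begin{align*}
\hat f(H_{i-1})-\hat f(H_i)&\le g_i(o_i-z_i)+px_i\alpha_i-q_i(1-x_i)\beta_i\\
&=g_i(o_i-z_i)+p\big(\hat f(X_i)-\hat f(X_{i-1})\big)+q_i\big(\hat f(Y_i)-\hat f(Y_{i-1})\big).
\end{align*}
Sum over $i$, using $H_0=o$ and $X_n=H_n=Y_n=x$. With $q_0=0$, we get
\[
f(O)-\hat f(x)\le\langle g,o-z\rangle+(p+q_n)\hat f(x)-pf(\emptyset)-\sum_{i=1}^n(q_i-q_{i-1})\hat f(Y_{i-1}).
\]
The subtracted terms are non-negative.
\end{proof}

\begin{lemma}\label{lem:direction}
Given $z\in\mathcal P$ and $1\le j<n$, one can sample in polynomial time a vector $\tilde g_j$, each of whose coordinates is a marginal utility of $f_j$, such that
\[
f_j(O)\le\tfrac94\hat f_j(x_j)+\langle\E\tilde g_j,\one_O-z_j\rangle\qquad\text{for all }O\subseteq V.
\]
\end{lemma}
\begin{proof}
First let $j\le n/2$. We apply Lemma~\ref{lem:compare} in each case of Lemma~\ref{lem:filler}(c).

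In the first case take $p=1$. Fix an item $v$ and write $\zeta=z_j(v)$. The increasing map $q\mapsto(\zeta+q)/(2+q)$ sends $[\zeta(1-\zeta),\frac14]$ onto $[\frac{\zeta}{1+\zeta},\frac{1+4\zeta}9]$. The latter interval contains $x_j(v)$, because
\[
\min\Big\{\zeta,\frac{1+4\zeta}9\Big\}\le x_j(v)\le\frac{1+4\zeta}9 .
\]
Let $q_v$ be the preimage of $x_j(v)$, and number the items by non-decreasing $q_v$. Then $1+p+q_n\le9/4$.

In the second case take $p=\frac54(1-\rho)$ and $q_v=\frac54\rho$ for all $v$. Then $pq_v\ge\frac14$ and $1+p+q_v=\frac94$, and the point in Lemma~\ref{lem:compare} is $x_j$.

For $j>n/2$, apply the above to the function $f_j(V\setminus\cdot)$, position $n-j$ of $z'$, and the set $V\setminus O$. Then negate the sampled vector.
\end{proof}

From now on, let $M=\max_{j\in J}\max_{|S|=j}f_j(S)$.

\begin{lemma}\label{lem:ascent}
For every permutation $\pi^*$, the targets of the fractional ranking chosen in Phase 1 satisfy
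\[
\E\sum_{j\in J}\hat f_j(x_j)\ge\frac49\Big(\sum_{j\in J}f_j(\pi^*_{[j]})-\delta M\Big).
\]
\end{lemma}
\begin{proof}
Let $o\in\mathcal P$ represent $\pi^*$. Phase 1 is follow-the-regularized-leader with regularizer $\|z\|_2^2/(2\eta)$, where $\eta=1/(\Delta\sqrt R)$. For every sequence of vectors $G^r$, this rule satisfies \citep[Theorem 2.11]{SS}
\[
\sum_{r=1}^R\langle G^r,o-z^r\rangle\le\frac{\|o\|_2^2}{2\eta}+\eta\sum_{r=1}^R\|G^r\|_2^2 .
\]
Here $\|o\|_2\le n$ and $\|G^r\|_2\le n\Delta$, and $\Delta\le nM$ by \eqref{eq:size}. So the right side is at most $\frac32n^3M\sqrt R\le\delta MR$. Apply Lemma~\ref{lem:direction} at $z^r$ with $O=\pi^*_{[j]}$, conditionally on the earlier rounds. Summing over $j\in J$, averaging over $r$ and taking expectations proves the lemma.
\end{proof}

We turn to Phases 2 and 3. In the next two lemmas, $z$ is fixed. Let $S_{j,s}$ consist of the items pinned to positions at most $j$, together with the unpinned items that have $\tau_v\le s$.

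\begin{lemma}\label{lem:dom}
For all $j,s\in[n]$ and every submodular $\varphi:2^V\to\mathbb R$,
\[
\E\,\varphi(S_{j,s})\ge\hat\varphi\big(\tfrac49z_j+\tfrac59u_s\big).
\]
\end{lemma}
\begin{proof}
Let $C_t$ be the set of items called by position $t$, and let $U=\{v:\tau_v\le s\}$. Then
\begin{equation}\label{eq:S}
S_{j,s}=\bigcup_{t\le j}C_t\ \cup\ \Big(U\setminus\bigcup_{t>j}C_t\Big).
\end{equation}
One position at a time, replace $C_t$ in this expression by a fresh set $C'_t$ that contains each $v$ independently with probability $\gamma_t(v)$. We claim that no replacement increases the expectation of $\varphi$.

Condition on all the other sets. If $t\le j$, the expression has the form $B\cup C_t$. If $t>j$, it has the form $B\cup(B'\setminus C_t)$. Here $B$ and $B'$ are fixed. In both cases the value of $\varphi$ is a submodular function $\psi$ of $C_t$. Hence
\[
\E\psi(C_t')\le\psi(\emptyset)+\sum_v\gamma_t(v)\,\psi(v\mid\emptyset)=\E\psi(C_t),
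\]
where the equality holds because $|C_t|\le1$. This proves the claim.

After all replacements, the items belong to \eqref{eq:S} independently. The product $\prod_{t\le j}(1-\gamma_t(v))$ telescopes to $1-\frac49z_j(v)$. So $v$ is called by one of the first $j$ positions with probability $\frac49z_j(v)$, and by no position with probability $\frac59$. It therefore belongs to the set with probability $\frac49z_j(v)+\frac59u_s(v)$.
\end{proof}

If $\theta$ is convex, then $S\mapsto-\theta(|S|)$ is submodular. By Lemma~\ref{lem:dom}, $\E\theta(|S_{j,s}|)$ is then at most the corresponding expectation for a sum of independent Bernoulli variables with total mean $\mu=\frac49j+\frac59s$. Take $\theta$ linear, quadratic and exponential. It follows that $|S_{j,s}|$ has mean $\mu$ and variance at most $\mu$, and obeys the Chernoff bounds
\begin{equation}\label{eq:chernoff}
\Pr\big[\pm(|S_{j,s}|-\mu)\ge d\big]\le e^{-d^2/(2\mu+d)}\qquad(d>0).
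\end{equation}

\begin{lemma}\label{lem:round}
For each $j\in J$, the permutation $\pi$ produced by Phases 2 and 3 satisfies
\[
\E f_j(\pi_{[j]})\ge(1-6\delta)\hat f_j(x_j)-5e^{-\delta^4m_j/80}M .
\]
\end{lemma}
\begin{proof}
First let $j\le n/2$. Put $w=w_j$ and $S^\pm=S_{j,j\pm w}$. Let $T$ minimize $f_j$ among the sets with $S^-\subseteq T\subseteq S^+$.

Condition on the calls and on $S^-$. An item $v\notin S^-$ can belong to $S^+$ only if it is unpinned. In that case, by Lemma~\ref{lem:filler}(a), it does so with probability
\[
\frac{u_{j+w}(v)-u_{j-w}(v)}{1-u_{j-w}(v)}\le4\delta .
\]
Apply Lemma~\ref{lem:sample}, then Lemma~\ref{lem:dom}, and then \eqref{eq:shrink} with Lemma~\ref{lem:filler}(b):
\begin{equation}\label{eq:T}
\E f_j(T)\ge(1-4\delta)\E f_j(S^-)\ge(1-4\delta)\hat f_j\big(\tfrac49z_j+\tfrac59u_{j-w}\big)\ge(1-6\delta)\hat f_j(x_j).
\end{equation}

Each of $S^-$, $\pi_{[j]}$ and $S^+$ consists of the items pinned to the first $j$ positions and an initial segment of the sorted unpinned items. These three sets are therefore nested in the order of their sizes. Let $\mathcal B$ be the event that $|S^-|>j$ or $|S^+|<j$. Outside $\mathcal B$ we have $S^-\subseteq\pi_{[j]}\subseteq S^+$, and so $f_j(\pi_{[j]})\ge f_j(T)$.

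The mean of $|S^\pm|$ is $j\pm d$, where $d=\frac59w$. Condition \eqref{eq:L} implies $\delta^2j\ge1$, so $w\ge\delta^2j/2$. By \eqref{eq:chernoff},
\[
\Pr[\mathcal B]\le2e^{-d^2/(3j)}\le2e^{-\delta^4j/40}.
\]
By \eqref{eq:size}, $f_j(T)\le f_j(S^-)\le(1+\big||S^-|-j\big|/j)M$. The last variable has $L^2$ norm at most $(1+(\sqrt j+d)/j)M\le3M$. The Cauchy--Schwarz inequality gives
\[
\E[f_j(T)\one_{\mathcal B}]\le3M\sqrt{\Pr[\mathcal B]}\le5e^{-\delta^4j/80}M .
\]
Since $f_j\ge0$, subtracting this from \eqref{eq:T} proves the claim.

For $j>n/2$, let $m=n-j$ and $w=w_j$. Use the function $f_j(V\setminus\cdot)$, the set $V\setminus\pi_{[j]}$ of size $m$, and the sets $S^\pm=V\setminus S_{j,j\mp w}$. These three sets are again nested. By complementation, $S^\pm$ satisfies Lemma~\ref{lem:dom} with the vector $\frac49z'_m+\frac59u'_{m\pm w}$. Given the calls and $S^-$, an item outside $S^-$ belongs to $S^+$ with probability at most $(u'_{m+w}(v)-u'_{m-w}(v))/(1-u'_{m-w}(v))$. The argument above now applies with $m,z',u',x'$ in place of $j,z,u,x$.
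\end{proof}

Lemmas~\ref{lem:ascent} and~\ref{lem:round} lead to the main theorem.

\begin{theorem}\label{thm:flex}
For every $\varepsilon\in(0,4/9)$, each of \textbf{P.0} and \textbf{P.1} has a randomized algorithm that runs in time $n^{O(\varepsilon^{-5}\log(1/\varepsilon))}$ and returns a feasible sequence of expected value at least $(4/9-\varepsilon)\OPT$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:reduce} it suffices to treat \textbf{P.0}. Let $\delta=1/\lceil6/\varepsilon\rceil$. Each value of $m_j$ occurs at most twice. So Lemmas~\ref{lem:ascent} and~\ref{lem:round} and condition \eqref{eq:L} show that, for every permutation $\pi^*$, the output of \textsf{Pin-and-Fill} satisfies
\begin{equation}\label{eq:core}
\E\sum_{j\in J}f_j(\pi_{[j]})\ge\frac49(1-6\delta)\sum_{j\in J}f_j(\pi^*_{[j]})-2\delta M .
\end{equation}

If $n\le2L/\delta$, try all permutations. Otherwise, for each $h\in\{0,L,2L,\dots,(1/\delta-1)L\}$, try all ways to fill the first $h$ and the last $h$ positions. Let $A$ be the set of the first $h$ items. Order the remaining $n-2h>2L$ items by \textsf{Pin-and-Fill}, using $S\mapsto f_{h+i}(A\cup S)$ as the $i$-th function. Return the best permutation found. There are $n^{O(L/\delta)}$ trials, which gives the stated running time.

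Let $\pi^*$ be optimal. The $1/\delta$ sets of positions
\[
I_h=\{j:\ h<j<h+L\ \text{ or }\ n-h-L<j<n-h\}
\]
are disjoint. Hence $\sum_{j\in I_h}f_j(\pi^*_{[j]})\le\delta\,\OPT$ for some $h$. Consider the trial for this $h$ that agrees with $\pi^*$ at both ends. It has $\pi_{[j]}=\pi^*_{[j]}$ for $j\le h$ and for $j\ge n-h$. Inequality \eqref{eq:core}, applied to the remaining items, covers all other positions outside $I_h$. In that application $M\le\OPT$, because every set is a prefix of some permutation and all functions are non-negative. The expected value of this trial is therefore at least
\[
\tfrac49(1-6\delta)(1-\delta)\OPT-2\delta\,\OPT\ge\big(\tfrac49-6\delta\big)\OPT. \qedhere
\]
\end{proof}

\textbf{Remark 1:} Theorems~\ref{thm:hard} and~\ref{thm:flex} place the optimal ratio between $20/45$ and $21/45$. We do not determine it, and we do not reach the ratio $\chi\ge0.464$ that is available for selecting a set. If $\chi>7/15$, then Theorem~\ref{thm:hard} shows that ranking is strictly harder than selection.

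\section{NSM with Fixed Length}
We now consider
\begin{center}\fbox{\textbf{P.2}\quad $\max_\pi F(\pi)$ subject to $|\pi|=k$.}\end{center}
The bound $7/15$ of Theorem~\ref{thm:hard} applies here too.

\subsection{A constant-factor algorithm for P.2}
\textsf{Pin-and-Fill} never leaves a slot empty, so a prescribed length causes no further loss.

\begin{theorem}\label{thm:fixed}
For every $\varepsilon\in(0,4/9)$ and all $k\le n$, \textbf{P.2} has a randomized $(4/9-\varepsilon)$-approximation algorithm with the running time of Theorem~\ref{thm:flex}.
\end{theorem}
\begin{proof}
Set $f_j=0$ for $j>k$. The value of a permutation in \textbf{P.0} then equals the value in \textbf{P.2} of its first $k$ items, and every sequence of $k$ items extends to a permutation. Apply Theorem~\ref{thm:flex} and truncate.
\end{proof}

In particular, this improves the ratio $0.134/4$ of \citet{TY} for identical functions.

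\subsection{A faster algorithm for short sequences}
If $k$ is much smaller than $n$, the gaps can be filled with uniformly random items, much as Tang and Yuan pad the end of a list. Neither the filler ranking nor the enumeration is then needed.

\begin{theorem}\label{thm:fast}
For $k<n$ and $\varepsilon\in(0,4/9)$, both \textbf{P.1} and \textbf{P.2} have a randomized algorithm with ratio $(4/9-\varepsilon)(1-k/n)$ whose running time is polynomial in $n$ and $1/\varepsilon$.
\end{theorem}
\begin{proof}
Consider \textbf{P.2}. Run Phase 1 with $\delta=1/\lceil6/\varepsilon\rceil$, $J=[k]$ and the targets $x_j=z_j/(\one+z_j)$. The conclusion of Lemma~\ref{lem:direction} holds for these targets, by Lemma~\ref{lem:compare} with $p=1$ and $q_v=z_j(v)(1-z_j(v))$. Since $M\le\OPT$, the proof of Lemma~\ref{lem:ascent} gives $\E\sum_j\hat f_j(x_j)\ge\frac49(1-\delta)\OPT$.

Run Phase 2 for the positions $t\le k$ only, with $\gamma_t=(z_t-z_{t-1})/(\one+z_t)$. Note that $|\gamma_t|\le1$. Let $A_j=\bigcup_{t\le j}C_t$ be the set of items pinned to the first $j$ positions. We have $\prod_{t\le j}(1-\gamma_t(v))=1/(1+z_j(v))$. The replacement argument of Lemma~\ref{lem:dom} thus gives $\E[f_j(A_j)\mid z]\ge\hat f_j(x_j)$.

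Fill the free positions in $[k]$ with distinct unpinned items chosen uniformly at random. Given the calls, each unpinned item is used with probability $(k-|A_k|)/(n-|A_k|)\le k/n$. Lemma~\ref{lem:sample} gives $\E f_j(\pi_{[j]})\ge(1-k/n)\E f_j(A_j)$, and summing over $j$ proves the claim. For \textbf{P.1}, try each length $\ell\le k$ as in Lemma~\ref{lem:reduce}.
\end{proof}

\section{Appendix: Missing Proofs}
We prove Theorem~\ref{thm:hard} from a known smoothing lemma and one elementary inequality.

\begin{lemma}[{\citealp[Lemma 3.2]{Vondrak}}]\label{lem:smooth}
Let $\Phi$ be the multilinear extension of a non-negative submodular function on a finite set $X$ that is invariant under a group of permutations of $X$. Let $\bar x$ be obtained by averaging $x$ over each orbit. For every $\eta>0$ there are $\zeta>0$ and $\Psi:[0,1]^X\to\mathbb R_{\ge0}$ such that $\nabla\Psi$ is non-increasing in every coordinate, $|\Psi-\Phi|\le\eta$ everywhere, and $\Psi(x)=\Psi(\bar x)$ whenever $\|x-\bar x\|_\infty\le\zeta$.
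\end{lemma}

\begin{lemma}\label{lem:potential}
Let $K(b,c)=99(1-b)+111b(1-c^2)+180c(1-c)$ and $\kappa(t)=\min\{10t,4\}$. Then $K(b,c)\le140+\kappa(c)-\kappa(b)$ for all $b,c\in[0,1]$.
\end{lemma}
\begin{proof}
We have $K(b,c)=99+12b+180c-(180+111b)c^2$. Maximize over real $c$, separately for the two pieces of $\kappa(c)$. This bounds $K(b,c)-\kappa(c)+\kappa(b)$ by the larger of
\[
95+12b+\kappa(b)+\frac{8100}{180+111b}\qquad\text{and}\qquad 99+12b+\kappa(b)+\frac{7225}{180+111b}.
\]
Both expressions are convex on $[0,2/5]$ and on $[2/5,1]$. At $b=0,\ 2/5,\ 1$, the first is at most $140,\ 139.9,\ 138.9$, and the second is at most $139.2,\ 139.998,\ 139.9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We use $r$ reweighted variants of the gadget of \citet{FK}, each at its own prefix length. Consecutive gadgets share elements, so a choice made for one of them constrains the next.

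\emph{The gadgets.} Fix positive integers $r,d$ and a small $\eta>0$. Take disjoint sets $C_0,\dots,C_r$, each split into halves $C_i^1,C_i^2$ of size $d$. For $i\in[r]$, give each $e\in C_{i-1}$ a new partner $e^*$, and let $A_i$ be the set of these partners. Let $X$ be the union of all the $C_i$ and $A_i$. For $x\in[0,1]^X$ and $i\in[r]$, let $b$, $c$ and $c'$ be the averages of $x$ over $C_{i-1}$, $C_i^1$ and $C_i^2$, and define
\[
\Phi_i(x)=99\sum_{e\in C_{i-1}}x_{e^*}(1-x_e)+111\,b\,(1-cc')+90\,(c+c'-2cc').
\]
This polynomial is multilinear and non-negative on the cube, and its mixed second derivatives are non-positive there. So it is the multilinear extension of a non-negative submodular function.

Consider the permutations of $X$ that map each $C_i$ to itself, preserve or swap its two halves, and move partners accordingly. They leave every $\Phi_i$ invariant, and their orbits are the sets $C_i$ and $A_i$. Let $\Psi_1,\dots,\Psi_r$ and a common $\zeta$ be given by Lemma~\ref{lem:smooth}.

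Choose $e_i\in C_{i-1}^2$ for each $i\in[r]$, and put
\[
O_i=\big((C_0\cup\dots\cup C_{i-1})\setminus\{e_i\}\big)\cup C_i^1\cup\{e_1^*,\dots,e_i^*\}.
\]
Then $O_1\subsetneq\dots\subsetneq O_r$, and $\Phi_i(\one_{O_i})=300-111/(2d)$.

\emph{The instance.} Choose an integer $D$ so large that $2d(r+1)+D+\dots+D^i\le(1+\eta)D^i$ for all $i\in[r]$. Replace each $e\in X$ by a block $V_e$ of items. The block has size $N$ if $e$ lies in some $C_i$, and size $D^iN$ if $e\in A_i$. The set of items belonging to each orbit is fixed, but its division into blocks is uniformly random. Only $N$ will grow, so $n=\Theta(N)$.

For a set $S$ of items, let $x_e(S)=|S\cap V_e|/|V_e|$. Let $j_i$ be the total size of the blocks of $O_i$, so that $j_i\le(1+\eta)D^iN$. Set $k=j_r$ and $f_{j_i}(S)=\Psi_i(x(S))$, and let all other functions be zero. These functions are non-negative. They are submodular because $\nabla\Psi_i$ is non-increasing. Listing the blocks of $O_1$, then those of $O_2\setminus O_1$, and so on, gives a sequence of exactly $k$ items. Under either length constraint, therefore,
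\begin{equation}\label{eq:planted}
\OPT\ge r\,(300-56/d-\eta).
\end{equation}
The value $\OPT$ is the same for every division into blocks.

\emph{What an algorithm sees.} The orbit averages $\bar x(S)$ do not depend on the division. For a fixed $S$, Hoeffding's inequality for sampling without replacement gives
\[
\Pr\big[\|x(S)-\bar x(S)\|_\infty>\zeta\big]\le2|X|e^{-2\zeta^2N}.
\]
Take an algorithm that makes at most $e^{\zeta^2N}$ queries, and fix its random bits. Run it on the reference instance whose functions are $\Psi_i(\bar x(S))$. Let $\pi$ be its output and let $S_i=\pi_{[j_i]}$. Neither the queries of this run nor the sets $S_i$ depend on the division. By a union bound, with probability $1-o(1)$ all of them satisfy $\|x(S)-\bar x(S)\|_\infty\le\zeta$. In that event the algorithm receives the same answers on the true instance. It then outputs the same $\pi$, whose true value is $\sum_i\Psi_i(\bar x(S_i))$.

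\emph{The value of the output.} Let $b_i$ be the fraction of the items of $C_{i-1}$ that lie in $S_i$, and let $c_i$ be the same fraction for $C_i$. Since $|S_i|\le j_i$, the coordinates of $\bar x(S_i)$ on $A_i$ sum to at most $1+\eta$. Hence
\[
\Psi_i(\bar x(S_i))\le K(b_i,c_i)+100\eta .
\]
Since $S_i\subseteq S_{i+1}$, we have $c_i\le b_{i+1}$, and so $\kappa(c_i)\le\kappa(b_{i+1})$. Summing Lemma~\ref{lem:potential} over $i$ now gives
\[
F(\pi)\le r(140+100\eta)+\kappa(c_r)-\kappa(b_1)\le r(140+100\eta)+4 .
\]
In the remaining event, of probability $o(1)$, the output is worth at most $\OPT$. Average over the random bits and compare with \eqref{eq:planted}. For some division, the expected ratio of the algorithm is at most
\[
\frac{140+100\eta+4/r}{300-56/d-\eta}+o(1).
\]
This is less than $7/15+\varepsilon$ once $r$, $d$ and $1/\eta$, and then $N$, are large enough.
\end{proof}

\end{document}
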